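\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Dimension-Free Global Multi-Objective Optimization\\ by Mutation and Descent under Hyperfinite Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth nonconvex multi-objective problems over a box with a large number $n$ of variables. Memetic algorithms are meant to join the global reach of evolutionary methods with the scalability of descent methods. We prove that a simple one does so on a broad class of problems. The objectives are a convex or bi-Lipschitz transformation of hidden quantities on which each variable has influence $O(1/n)$. The interactions must split into bounded blocks once a small fraction of them is removed, as banded, grid and planar ones do. The algorithm ignores this structure and uses only Gaussian mutation, gradient steps and selection. With high probability it approximates the entire global Pareto front, which may be nonconvex and disconnected, within an additive error $\varepsilon$. The number of function and Jacobian evaluations is independent of $n$; for the interactions just listed it is exponential in a power of $1/\varepsilon$. On the same class, derivative-free methods need $\Omega(n)$ evaluations and multistart descent needs exponentially many restarts. Finally, for interaction graphs of bounded degree, the splitting condition (hyperfiniteness) is necessary for any algorithm with coordinate-wise operators and bounded global feedback to have a cost independent of $n$.
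\end{abstract}

\noindent\textbf{Keywords} Multi-objective optimization $\cdot$ Memetic algorithm $\cdot$ Global optimization $\cdot$ Evaluation complexity $\cdot$ Hyperfinite graphs

\smallskip
\noindent\textbf{MSC} 90C29 $\cdot$ 90C26 $\cdot$ 68W20

\section{Introduction}

Design, planning and estimation tasks often involve a few conflicting criteria and very many variables. When the criteria are nonconvex, a solver faces two obstacles at once. It has to escape from locally optimal trade-offs, whose number may be exponential in the dimension $n$, and it has to do so at a cost that stays moderate as $n$ grows. Without structural assumptions this is impossible, even for a single smooth objective \cite{NY}.

Evolutionary algorithms, of which \texttt{NSGA-II} \cite{Deb} is the best known, address the first obstacle. With a suitable archive and a mutation of full support, they eventually approximate the global Pareto front \cite{Laumanns}. However, the argument waits for a lucky sample, and the resulting bounds are exponential in $n$. Descent methods \cite{FS,Cocchi} address the second obstacle. Their theory now includes convergence and complexity results for whole sets of iterates \cite{LMP}, but these results concern Pareto stationarity.

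Memetic algorithms combine the two mechanisms and have a long record in global optimization \cite{LS}. Lapucci, Mansueto and Schoen \cite{LMS} brought multi-objective descent into this framework with the \texttt{NSMA} algorithm. In their experiments, \texttt{NSGA-II} deteriorates as $n$ grows, front descent suffers from nonconvexity, and the hybrid copes with both. Their analysis establishes stationarity for the local search. This leaves open the question raised by their experiments: can mutation and descent together be both global and insensitive to the dimension, and on which problems?

Several lines of work come close to this question. Sums of local terms on planar graphs admit approximation schemes \cite{LT,Baker,BBT}. Convex functions of separable averages can be minimized through a convex relaxation \cite{AE,Bonnans}. These algorithms are given the individual terms and work on them. Submodular functions can be minimized as black boxes \cite{Bach,ALS}, under a sign condition on all interactions. The need for several genetic operators at once has been proved in an abstract model in \cite{BDM}.

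Descent with Gaussian noise, i.e., Langevin dynamics, was proposed for vector optimization in \cite{SSW}, and its general global bounds in the scalar case are exponential in $n$ \cite{RRT}. The closest ancestor of our argument is the free energy method of Holley and Stroock \cite{Holley,HS81}. It shows, without rates, that translation-invariant lattice systems approach the set of equilibrium states. The related idea that a chain is useful once it is locally stationary, long before it mixes, is developed in \cite{BCESZ,LMRRW}.

In this paper we answer the question for objectives of the form $F=G\circ\Phi$. The inner map $\Phi$ is smooth and scales like an average of $n$ terms, which may be nonconvex and interact with arbitrary signs. The outer map $G$ is smooth, and either convex or bi-Lipschitz. We show that, if the interactions in $\Phi$ can be cut into bounded blocks at a small loss, a memetic algorithm approximates the whole global front with a number of evaluations independent of $n$ (Theorem~\ref{thm:main}). The algorithm sees only $F$ and its Jacobian. We then show that neither of its two ingredients suffices alone. Lastly, for graphs of bounded degree and algorithms with coordinate-wise operators and bounded global feedback, we prove that the condition on the interactions is also necessary (Theorem~\ref{thm:converse} and Corollary~\ref{cor:iff}). To the best of our knowledge, both the dimension-free guarantee and this characterization are new.

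The algorithm we analyze is not \texttt{NSMA}: it mutates between descent steps and selects by reference points. Our bounds describe the dependence on $n$, and their constants are far too large to guide the choice of parameters in practice.

Section~\ref{sec:prelim} introduces the class of problems. Section~\ref{sec:alg} describes the algorithm and proves its global convergence. Section~\ref{sec:comp} compares it with other families of methods through lower bounds. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} proves a partitioning lemma.

\section{Preliminaries}\label{sec:prelim}

After rescaling the variables, a problem with finite bounds reads
\begin{equation}\label{eq:prob}
\min\; F(x)=(f_1(x),\ldots,f_m(x))^T\qquad\text{s.t. } x\in\Omega=[-1,1]^n .
\end{equation}
Inequalities between vectors are componentwise, and $x$ dominates $y$ if $F(x)\le F(y)$ and $F(x)\ne F(y)$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. An \emph{evaluation} returns $F(x)$ and the Jacobian $J_F(x)$, whose columns are denoted by $\partial_iF(x)$.

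\begin{definition}
A finite set $X\subset\Omega$ is an \emph{$\varepsilon$-approximation} for Problem \eqref{eq:prob} if for every $y\in\Omega$ there is $x\in X$ with $F(x)\le F(y)+\varepsilon\mathbf 1$.
\end{definition}

Such a set covers the entire global Pareto front. If its points are mutually non-dominated, each of them is also nearly optimal: no $x\in X$ and $y\in\Omega$ satisfy $F(y)+\varepsilon\mathbf 1<F(x)$.

\subsection{The class of problems}

\begin{assumption}\label{ass:smooth}
We have $F=G\circ\Phi$, where $\Phi:\Omega\to\R^q$ is twice continuously differentiable, $G$ is continuously differentiable around $S=\operatorname{conv}\Phi(\Omega)$, and $G(S)\subseteq[0,1]^m$. Moreover, for a constant $L\ge1$ and a symmetric nonnegative matrix $A$ with row sums at most $L$:
\begin{itemize}
\item $\|\partial_i\Phi(x)\|\le L/n$ and $\|\partial_i\partial_j\Phi(x)\|\le A_{ij}/n$ for all $x\in\Omega$ and all $i,j$;
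\item on $S$, we have $\|J_G\|\le L$ and $J_G$ is $L$-Lipschitz.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:outer}
At least one of the following holds:
\begin{itemize}
\item (\emph{convex case}) every component of $G$ is convex on $S$;
\item (\emph{injective case}) $\|G(s)-G(s')\|\ge\|s-s'\|/L$ for all $s,s'\in S$.
\end{itemize}
\end{assumption}

The typical inner map is
\[
\Phi(x)=\frac1n\sum_{i}\varphi_i(x_i)+\frac1n\sum_{\{i,j\}\in E}\varphi_{ij}(x_i,x_j),
\]
where $E$ is the edge set of a graph of bounded degree and the terms have bounded first and second derivatives. Terms in more than two variables are allowed as well. Already for $G$ equal to the identity, the problem may have exponentially many local Pareto fronts.

A nonlinear $G$ couples all the variables and can give the front a complicated shape. For instance, let $\Phi(\Omega)=[0,1]^2$ and $G(s)=(s_1,(s_2+\psi(s_1))/2)$, with any smooth $\psi:[0,1]\to[0,1]$. This is an injective case. The front is the non-dominated part of the graph of $\psi/2$, which can be nonconvex and disconnected.

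\subsection{Decomposable interactions}

\begin{definition}
The matrix $A$ is \emph{$(\eta,k)$-decomposable} if $\{1,\ldots,n\}$ can be partitioned into blocks of at most $k$ indices so that the entries $A_{ij}$, over the pairs $i<j$ lying in different blocks, sum to at most $\eta n$. A graph is $(\eta,k)$-decomposable if its adjacency matrix is. A family of graphs is \emph{hyperfinite} \cite{Elek} if for every $\eta>0$ there is $k$ such that all its members are $(\eta,k)$-decomposable.
\end{definition}

Let $L$ be fixed. If $\Phi$ is separable, we can take $k=1$. If $A$ has bounded bandwidth, intervals give $k=O(1/\eta)$. On a $d$-dimensional grid, cubes give $k=O(\eta^{-d})$. More examples come from the following result.

\begin{lemma}[\cite{LT,AST}]
For every graph $H_0$ there is $c_0$ with the following property. For each $k\ge1$, every graph on $n$ vertices without an $H_0$ minor has a set of at most $c_0n/\sqrt k$ vertices whose removal leaves components of at most $k$ vertices.
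\end{lemma}

If we make each removed vertex a block of its own, the loss is at most $Lc_0n/\sqrt k$. Hence $k=O(\eta^{-2})$ whenever the sparsity pattern of $A$ is planar or excludes a fixed minor. In all these examples $k$ does not depend on $n$.

\section{Reference-Point Memetic Algorithm}\label{sec:alg}

We now define the \emph{Reference-Point Memetic Algorithm} (\texttt{RPMA}). We start from its outer loop, continue with the local search, called \emph{Mutated Descent} (\texttt{MD}), and end with the global result.

\subsection{Algorithmic scheme}

Let $\mathcal R\subset[0,1]^m$ be a finite set of reference points. Each $r\in\mathcal R$ defines two \emph{targets}, the closed convex sets $\{r\}$ and $r-\R^m_+$. Let $\mathcal Q$ be the collection of all targets. For $Q\in\mathcal Q$, let $\Pi_Q$ be the projection onto $Q$ and let $d_Q(x)=\dist(F(x),Q)$. The population holds one individual $x_Q$ for each target, as shown in Algorithm~\ref{alg:rpma}.

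\begin{algorithm}[h]
\caption{Reference-Point Memetic Algorithm}\label{alg:rpma}
Input: $F$, reference set $\mathcal R$, sample size $M$, number of generations $K$.\\
Let $Y$ consist of $M$ independent uniform points of $\Omega$\\
Choose $x_Q\in\argmin_{x\in Y}d_Q(x)$ for every $Q\in\mathcal Q$\\
\For{$K$ generations}{
$Y=\{x_Q\mid Q\in\mathcal Q\}\cup\{\texttt{MD}(F,Q,x_Q)\mid Q\in\mathcal Q\}$\\
Choose $x_Q\in\argmin_{x\in Y}d_Q(x)$ for every $Q\in\mathcal Q$
}
\Return the non-dominated points of $\{x_Q\mid Q\in\mathcal Q\}$
\end{algorithm}

This selection follows the ideas of \texttt{MOEA/D} \cite{ZL} and \texttt{MAP-Elites} \cite{MC}. Dominated individuals are kept, since the search may have to cross a dominated region to reach another piece of the front.

\subsection{The Mutated Descent algorithm}

\subsubsection{Algorithmic scheme}

The bounds are handled by the substitution $x_i=\cos\theta_i$. Each iteration of Algorithm~\ref{alg:md} takes a gradient step for $d_Q^2$ and adds a mutation. The vectors $\xi^l$ are independent standard Gaussians, trigonometric functions act componentwise, and $\odot$ is the componentwise product. The symbol $[\cdot]_h$ rounds each entry towards zero to a multiple of $h$; the rounding matters only in Section~\ref{sec:genewise}.

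\begin{algorithm}[h]
\caption{Mutated Descent}\label{alg:md}
Input: $F$, target $Q$, $x\in\Omega$, parameters $\beta\ge3$, $h>0$, $T\in\mathbb N$.\\
$\theta^0=\arccos x+\xi^0/\beta$\\
\For{$l=0,\ldots,T-1$}{
$x^l=\cos\theta^l$\\
$w^l=[F(x^l)-\Pi_QF(x^l)]_h$\\
$\theta^{l+1}=\theta^l+hn\beta\,\sin\theta^l\odot J_F(x^l)^Tw^l+\sqrt{2h}\,\xi^{l+1}$
}
\Return a point of $\{x^0,\ldots,x^{T-1}\}$ with the smallest value of $d_Q$
\end{algorithm}

For $Q=r-\R^m_+$, only the objectives that exceed their reference value enter the step. This resembles the partial descent directions of \cite{Cocchi,LMS}.

\subsubsection{Algorithm analysis}

Throughout this section Assumption~\ref{ass:smooth} holds and a target $Q$ is fixed. We set $\Lambda=4\sqrt mL^4$ and
\[
W(s)=\tfrac12\dist(G(s),Q)^2,\qquad U(\theta)=n\beta\,W(\Phi(\cos\theta))=\tfrac12n\beta\,d_Q(\cos\theta)^2 .
\]
We write the update as $\theta^{l+1}=\theta^l-hv(\theta^l)+\sqrt{2h}\,\xi^{l+1}$, so that $v$ would equal $\nabla U$ without rounding. Both $U$ and $v$ are defined on the torus $\mathbb T^n=(\R/2\pi\mathbb Z)^n$. Integrals and densities on a torus refer to the uniform probability measure. Note that $\|\partial_iF\|\le L^2/n$, and so
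\begin{equation}\label{eq:lipF}
\|F(x)-F(x')\|\le L^2\|x-x'\|/\sqrt n\le L^2\|x-x'\|_\infty .
\end{equation}

We first check that the relevant smoothness constants do not depend on $n$.

\begin{lemma}\label{lem:const}
On $S$ we have $0\le W\le m/2$ and $\|\nabla W\|\le\Lambda$, and $\nabla W$ is $\Lambda$-Lipschitz. The gradient $\nabla U$ is $\beta\Lambda$-Lipschitz and, for every $i$,
\[
|\partial_iU|\le\beta\Lambda,\qquad |v_i|\le\beta\Lambda,\qquad|v_i-\partial_iU|\le\beta\Lambda h .
\]
\end{lemma}
\begin{proof}
The map $u\mapsto u-\Pi_Qu$ is $1$-Lipschitz, and its norm is at most $\sqrt m$ on $[0,1]^m$. Thus $W\le m/2$, and $\nabla W=J_G^T(G-\Pi_QG)$ has norm at most $\sqrt mL$ and Lipschitz constant at most $\sqrt mL+L^2$.

Let $g_i(x)=n\nabla W(\Phi(x))^T\partial_i\Phi(x)$. Then $|g_i|\le\sqrt mL^2$ and
\[
|g_i(x)-g_i(x')|\le(\sqrt mL+L^2)L^2\frac{\|x-x'\|}{\sqrt n}+\sqrt mL\sum_jA_{ij}|x_j-x'_j| .
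\]
Since $\|A\|\le L$, the map $g$ is $3\sqrt mL^4$-Lipschitz. The claims on $U$ follow from $\partial_iU=-\beta\sin\theta_i\,g_i(\cos\theta)$. Rounding does not increase the norm of the weight vector and changes it by at most $\sqrt mh$, which gives the claims on $v$.
\end{proof}

For a smooth positive density $\rho$ on $\mathbb T^n$, define the relative Fisher information
\[
I(\rho)=\int\|\nabla(\log\rho+U)\|^2\rho .
\]
The next result shows that $I/n$ becomes small in a time independent of $n$. Its proof adapts the interpolation argument of \cite{VW,BCESZ} to our setting. Realize $\xi^1,\xi^2,\ldots$ as the normalized increments of a Brownian motion $\mathcal B_t$ and put
\[
\theta_t=\theta^l-(t-lh)v(\theta^l)+\sqrt2\,(\mathcal B_t-\mathcal B_{lh}),\qquad lh\le t\le(l+1)h .
\]
Let $\rho_t$ be the density of $\theta_t$ on $\mathbb T^n$.

\begin{proposition}\label{prop:fisher}
Suppose that $\tau=Th$ satisfies $\tau\ge1$ and $4\beta^2\Lambda^2h\tau\le1$. Let $U_0=U(\arccos x)$ and $\ell=\Lambda+1+\log(4\beta)$. Then there are $l<T$ and $t\in(lh,(l+1)h)$ such that
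\[
\E\,U(\theta_t)\le U_0+n\ell,\qquad I(\rho_t)\le\frac{2(U_0+n\ell)}{\tau},\qquad\E\|\theta_t-\theta^l\|^2\le3nh .
\]
\end{proposition}
\begin{proof}
Let $t=lh+u$ with $0<u\le h$. By Lemma~\ref{lem:const},
\[
\E\|\theta_t-\theta^l\|^2\le n(h^2\beta^2\Lambda^2+2h)\le3nh .
\]
Regarding densities as periodic functions on $\R^n$, we have
\begin{equation}\label{eq:kernel}
\rho_t(z)=(4\pi u)^{-n/2}\int_{\R^n}\rho_{lh}(a)\exp\Big(-\frac{\|z-a+uv(a)\|^2}{4u}\Big)\,da .
\end{equation}
Thus $\rho_t$ is smooth and positive, as is $\rho_0$. Since $v$ is bounded, the substitution $a=z-\sqrt{2u}\,\zeta$ and dominated convergence show that $\rho_t\to\rho_{lh}$ uniformly as $u\to0$. Hence the free energy $\mathcal E(t)=\int\rho_t(\log\rho_t+U)$ is continuous on $[0,\tau]$.

Differentiating \eqref{eq:kernel} gives $\partial_t\rho_t=\operatorname{div}(\nabla\rho_t+\rho_t\bar v_t)$, where $\bar v_t(z)=\E[v(\theta^l)\mid\theta_t=z]$. Integration by parts, followed by the Young and Jensen inequalities, yields
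\begin{align*}
\mathcal E'(t)&=-I(\rho_t)+\int\rho_t\,\nabla(\log\rho_t+U)^T(\nabla U-\bar v_t)\\
&\le-\tfrac12I(\rho_t)+\tfrac12\E\|\nabla U(\theta_t)-v(\theta^l)\|^2\\
&\le-\tfrac12I(\rho_t)+\beta^2\Lambda^2(3nh+nh^2)\;\le\;-\tfrac12I(\rho_t)+n/\tau .
\end{align*}

Each coordinate of $\theta^0$ has a wrapped Gaussian density, bounded by $1+\sqrt{2\pi}\beta\le4\beta$. Also, $\E\,U(\theta^0)\le U_0+n\Lambda$ because $|\partial_iU|\le\beta\Lambda$. Therefore $\mathcal E(0)\le U_0+n(\Lambda+\log(4\beta))$, and for all $t\le\tau$
\[
\mathcal E(t)+\frac12\int_0^tI(\rho_{t'})\,dt'\le U_0+n\ell .
\]
By Jensen's inequality $\int\rho_t\log\rho_t\ge0$, so $\mathcal E(t)\ge\E\,U(\theta_t)\ge0$. The first bound thus holds for every $t$. The second one holds on average over $(0,\tau)$, hence at some $t$ that is not a multiple of $h$.
\end{proof}

A small value of $I/n$ does not imply that the process is close to equilibrium. It does imply that small blocks of variables are nearly optimal given the others. For a set of indices $B$, define the regret
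\[
R_B(\theta)=U(\theta)-\min_{z\in\mathbb T^B}U(z,\theta_{-B}),
\]
where $\theta_{-B}$ collects the coordinates outside $B$.

\begin{proposition}\label{prop:regret}
Consider a partition into blocks of at most $k$ indices, and let $D=\pi\beta\Lambda k$. For every smooth positive density $\rho$,
\[
\sum_B\int R_B\,\rho\le2n\log(e\pi\beta\Lambda)+\tfrac12De^DI(\rho).
\]
\end{proposition}
\begin{proof}
Fix $B$ and $\theta_{-B}$. By Lemma~\ref{lem:const}, $0\le R_B\le D$. Let $Z=\int e^{-R_B}d\theta_B$, and let $\nu=e^{-R_B}/Z$ be the associated density on $\mathbb T^B$.

We have $R_B\le|B|$ within $\ell_\infty$ distance $1/(\beta\Lambda)$ of a minimizer, so $Z\ge(e\pi\beta\Lambda)^{-|B|}$. From $\int\nu\log\nu\ge0$ we obtain
\[
\E_\nu R_B\le-\log Z\le|B|\log(e\pi\beta\Lambda).
\]
The uniform measure on $\mathbb T^B$ satisfies the Poincar\'e inequality with constant $1$, and $e^{-D}/Z\le\nu\le1/Z$. As in \cite{HS87}, it follows that every $C^1$ function $\phi$, with uniform mean $\bar\phi$, satisfies
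\[
\Var_\nu\phi\le\frac1Z\int(\phi-\bar\phi)^2d\theta_B\le\frac1Z\int\|\nabla_B\phi\|^2d\theta_B\le e^D\,\E_\nu\|\nabla_B\phi\|^2 .
\]
Take $\phi=\sqrt{\rho(\cdot,\theta_{-B})/\nu}$. Since $\phi^2\le2(\E_\nu\phi)^2+2(\phi-\E_\nu\phi)^2$,
\begin{align*}
\int R_B\,\rho\,d\theta_B=\E_\nu[R_B\phi^2]&\le2\,\E_\nu[\phi^2]\,\E_\nu R_B+2D\Var_\nu\phi\\
&\le2|B|\log(e\pi\beta\Lambda)\int\rho\,d\theta_B+\tfrac12De^D\int\|\nabla_B(\log\rho+U)\|^2\rho\,d\theta_B .
\end{align*}
We conclude by integrating over $\theta_{-B}$ and summing over the blocks.
\end{proof}

We now pass from blocks to the whole box. Define
\[
\gamma(x)=\max_{s\in S}\;\nabla W(\Phi(x))^T(\Phi(x)-s)\ \ge0 .
\]
This is a stationarity measure for the hidden problem of minimizing $W$ over the convex set $S$. It compares $x$ with all feasible points, however distant.

\begin{proposition}\label{prop:gap}
Let $A$ be $(\eta,k)$-decomposable. For the corresponding partition and every $\theta$,
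\[
\gamma(\cos\theta)\le\frac1{n\beta}\sum_BR_B(\theta)+\frac{2\Lambda L^2k}{n}+4\Lambda\eta .
\]
\end{proposition}
\begin{proof}
Let $x=\cos\theta$. The maximum defining $\gamma(x)$ is attained at $\Phi(y)$ for some $y\in\Omega$. Put $\delta_B=\Phi(y_B,x_{-B})-\Phi(x)$. Then $\|\delta_B\|\le2L|B|/n$, so $\sum_B\|\delta_B\|^2\le4L^2k/n$. By Lemma~\ref{lem:const},
\begin{equation}\label{eq:block}
\frac{R_B(\theta)}{n\beta}\ge W(\Phi(x))-W(\Phi(x)+\delta_B)\ge-\nabla W(\Phi(x))^T\delta_B-\frac\Lambda2\|\delta_B\|^2 .
\end{equation}
Now turn $x$ into $y$ one block at a time. The change of $\Phi$ caused by block $B$ differs from $\delta_B$ by a mixed second difference. This is an integral over $[0,1]^2$ of $\sum\partial_i\partial_j\Phi\,(y_i-x_i)(y_j-x_j)$, where $i$ ranges over $B$ and $j$ over the earlier blocks. Its norm is at most $(4/n)\sum A_{ij}$, over the same pairs. Hence
\[
\Big\|\Phi(y)-\Phi(x)-\sum_B\delta_B\Big\|\le4\eta .
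\]
Summing \eqref{eq:block} over the blocks and using $\|\nabla W\|\le\Lambda$ proves the claim.
\end{proof}

From now on Assumption~\ref{ass:outer} also holds, and we fix one case that applies. For $r\in\mathcal R$, let $Q_r=r-\R_+^m$ in the convex case and $Q_r=\{r\}$ in the injective case. Given $0<\kappa\le1/(128L^3)$, we call $r$ \emph{active} if $\|G(s^*)-r\|\le\kappa$ for some $s^*\in S$.

\begin{lemma}\label{lem:eb}
Let $r$ be active and $Q=Q_r$. If $4\kappa\le d_Q(x)\le32\kappa$, then $\gamma(x)\ge8\kappa^2$.
\end{lemma}
\begin{proof}
Let $s=\Phi(x)$, $d=d_Q(x)$ and $w=G(s)-\Pi_QG(s)$. In both cases $\|w\|=d$ and $w^T(G(s)-r)=d^2$. With $z=G(s^*)-G(s)-J_G(s)(s^*-s)$, we get
\[
\gamma(x)\ge w^TJ_G(s)(s-s^*)=w^T(G(s)-G(s^*))+w^Tz\ge d^2-d\kappa+w^Tz\ge\tfrac34d^2+w^Tz .
\]
In the convex case $w\ge0$ and $z\ge0$. In the injective case $\|s-s^*\|\le L(d+\kappa)\le5Ld/4$, so $\|z\|\le\frac L2\|s-s^*\|^2\le L^3d^2\le d/4$. Either way, $\gamma(x)\ge d^2/2\ge8\kappa^2$.
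\end{proof}

Given $\beta$ and $k$, we fix the remaining parameters of \texttt{MD} as
\begin{equation}\label{eq:param}
D=\pi\beta\Lambda k,\qquad\tau=\beta De^D,\qquad T=\lceil4\beta^2\Lambda^2\tau^2\rceil,\qquad h=\tau/T .
\end{equation}

\begin{proposition}\label{prop:success}
There is $C_1\ge1$, depending only on $m$ and $L$, with the following property. Let Assumptions~\ref{ass:smooth} and~\ref{ass:outer} hold, let $A$ be $(\eta,k)$-decomposable, and suppose that
\begin{equation}\label{eq:small}
\max\Big\{\frac{\log\beta}{\beta},\ \frac kn,\ \eta\Big\}\le\frac{\kappa^2}{3C_1}.
\end{equation}
Let $r$ be active, $Q=Q_r$ and $d_Q(x)\le8\kappa$. Then, with probability at least $1/2$, \texttt{MD} with parameters \eqref{eq:param} returns a point $x'$ with $d_Q(x')\le5\kappa$.
\end{proposition}
\begin{proof}
Take $t$ and $l$ from Proposition~\ref{prop:fisher}, and let $\tilde x=\cos\theta_t$. Since $U_0\le n\beta m/2$, the choice of $\tau$ gives $\frac12De^DI(\rho_t)\le n(m/2+\ell)$. By Propositions~\ref{prop:fisher}--\ref{prop:gap}, for a suitable $C_1$,
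\begin{align*}
\E\,\gamma(\tilde x)&\le\frac{2\log(e\pi\beta\Lambda)+m/2+\ell}{\beta}+\frac{2\Lambda L^2k}{n}+4\Lambda\eta\le C_1\Big(\frac{\log\beta}\beta+\frac kn+\eta\Big)\le\kappa^2,\\
\E\,d_Q(\tilde x)^2&\le d_Q(x)^2+\frac{2\ell}{\beta}\le64\kappa^2+C_1\frac{\log\beta}{\beta}\le65\kappa^2 .
\end{align*}
Moreover, \eqref{eq:lipF} gives $\E\|F(\tilde x)-F(x^l)\|\le L^2\sqrt{3h}\le1/\beta\le\kappa/4$. By Markov's inequality, the events
\[
\gamma(\tilde x)\ge8\kappa^2,\qquad d_Q(\tilde x)>32\kappa,\qquad\|F(\tilde x)-F(x^l)\|>\kappa
\]
have probability at most $1/8$, $1/8$ and $1/4$, respectively. If none occurs, Lemma~\ref{lem:eb} gives $d_Q(\tilde x)<4\kappa$, and therefore $d_Q(x')\le d_Q(x^l)\le5\kappa$.
\end{proof}

\subsection{Global convergence}

Selection passes an individual that has reached one target to the neighboring targets. This turns Proposition~\ref{prop:success} into our main result.

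\begin{theorem}\label{thm:main}
For all $m$ and $L$ there are $c,C>0$ with the following property. Let $\varepsilon,p\in(0,1/2]$ and $k\ge1$. There are parameters of \texttt{RPMA}, depending only on $m,L,\varepsilon,p,k$, for which the algorithm uses at most
\[
\exp\big(Ck\,\varepsilon^{-2}\log(1/\varepsilon)\big)\,\log(1/p)
\]
evaluations. With these parameters it returns an $\varepsilon$-approximation with probability at least $1-p$ on every problem, in any dimension $n$, that satisfies Assumptions~\ref{ass:smooth} and~\ref{ass:outer} with a $(c\varepsilon^2,k)$-decomposable matrix $A$.
\end{theorem}
\begin{proof}
Set $\kappa=\varepsilon/(128L^3)$ and $\eta=\kappa^2/(3C_1)$, and define $c$ by $\eta=c\varepsilon^2$. Choose $\beta\ge3$ with $(\log\beta)/\beta\le\eta$ and $\beta=O(\varepsilon^{-2}\log(1/\varepsilon))$, and use \eqref{eq:param}. Let $\mathcal R$ be a grid of $O(\varepsilon^{-m})$ points such that every point of $[0,1]^m$ is within distance $\kappa$ of $\mathcal R$. Finally, let
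\[
M=\big\lceil(2L^2/\kappa)^{k/\eta}\log(|\mathcal R|/p)\big\rceil,\qquad K=\lceil4|\mathcal R|+8\log(1/p)\rceil .
\]
The algorithm uses $M+2|\mathcal R|KT$ evaluations. Since $\log T=O(\beta k)$, this is within the stated bound.

Call $r$ \emph{reached} if $d_{Q_r}(x_{Q_r})\le5\kappa$. Parents take part in selection, so a reached point stays reached. Suppose that, at the end, every $r$ within distance $\kappa$ of $F(\Omega)$ is reached. Given $y\in\Omega$, pick $r$ with $\|F(y)-r\|\le\kappa$. Then
\[
F(x_{Q_r})\le r+5\kappa\mathbf 1\le F(y)+\varepsilon\mathbf 1 .
\]
Discarding dominated individuals preserves the approximation. It remains to show that all such $r$ are reached with probability at least $1-p$.

\emph{Case $n<k/\eta$.} For each such $r$, fix $y_r\in\Omega$ with $\|F(y_r)-r\|\le\kappa$. A uniform point lies within $\ell_\infty$ distance $\kappa/L^2$ of $y_r$ with probability at least $(\kappa/(2L^2))^n$. By \eqref{eq:lipF}, such a point has $d_{Q_r}\le2\kappa$. By the choice of $M$ and a union bound, the initial sample succeeds with probability at least $1-p$.

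\emph{Case $n\ge k/\eta$.} Now \eqref{eq:small} holds, and we show that all active points are reached. Join two active points if their distance is at most $3\kappa$. The resulting graph is connected. Indeed, any two points of $G(S)$ are linked by the image of a segment of $S$. We can subdivide this path into steps of length at most $\kappa$ and replace each subdivision point by a grid point within distance $\kappa$.

After initialization at least one active point is reached, namely a grid point nearest to the image of any sample. Suppose that, at the start of a generation, some active point is not reached. Then there are adjacent active points $r$ and $r'$ such that $r$ is reached and $r'$ is not. The set $Q_{r'}$ is the translate of $Q_r$ by $r'-r$, and $x_{Q_r}$ was a candidate in the last selection. Thus
\[
d_{Q_{r'}}(x_{Q_{r'}})\le d_{Q_{r'}}(x_{Q_r})\le8\kappa .
\]
By Proposition~\ref{prop:success}, $r'$ becomes reached in this generation with conditional probability at least $1/2$.

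Hence the probability of failure is at most that of getting fewer than $|\mathcal R|\le K/4$ heads in $K$ fair coin tosses. By Hoeffding's inequality, this is at most $e^{-K/8}\le p$.
\end{proof}

The partition appears only in the analysis. The algorithm needs the bounds $L$ and $k$, but it never sees $G$, $\Phi$, $q$ or $A$. Apart from the evaluations, its arithmetic cost is linear in $n$. The guarantee on the output still holds if further points, such as crossover offspring, are added to $Y$.

\begin{remark}
For planar interactions the bound is $\exp(O(\varepsilon^{-6}\log(1/\varepsilon)))\log(1/p)$. A running time polynomial in both $n$ and $1/\varepsilon$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, the minimum of $\frac1n(\sum_{\{i,j\}\in E}t_it_j-\sum_it_i)$ over $[0,1]^n$ is $-1/n$ times the independence number. Computing that number is NP-hard for planar graphs of degree at most three \cite{GJ}.
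\end{remark}

\begin{remark}
Many test problems have a few known variables of large influence. Suppose that their number is fixed and that the hypotheses of Theorem~\ref{thm:main} hold uniformly whenever they are frozen. Suppose also that $F$ has a modulus of continuity in them that does not depend on $n$. Running \texttt{RPMA} on a grid of their values then gives a $2\varepsilon$-approximation at a cost independent of $n$. After normalization this covers, for instance, the problems ZDT\_1, CEC09\_1 and CEC09\_10 used in \cite{LMS}.
\end{remark}

\section{Comparisons with other algorithms}\label{sec:comp}

In this section we show that the ingredients of Theorem~\ref{thm:main} cannot be dropped. All the examples have a single objective, and identical copies of it give examples for any $m$. We count the output of an algorithm among its evaluated points.

\subsection{Evolutionary and descent methods on their own}

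Part (i) below applies to every derivative-free method, including \texttt{NSGA-II}. Part (ii) applies to projected gradient steps and to $\ell_\infty$ steepest descent steps of any length. In both parts $G$ is the identity and $\Phi$ is separable, so Theorem~\ref{thm:main} holds with $k=1$. Part (iii) concerns Assumption~\ref{ass:outer}. The arguments are of a standard type \cite{NY}.

\begin{proposition}\label{prop:alone}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] Consider a randomized algorithm that sees only exact objective values, at no more than $n/10$ points. There is $a\in[-3,3]^n$ such that, for $f(x)=\frac12+a^Tx/(6n)$, all these points satisfy $f\ge\min f+1/40$ with probability at least $1-2e^{-n/125}$.
\item[(ii)] Let $t_i=(1+(-1)^ix_i)/2$ and $f(x)=\frac14+\frac1n\sum_i(t_i-\frac54t_i^3)$, so that $\min f=0$. Consider any sequence of feasible steps $x\to x'$ with $(x_i'-x_i)\partial_if(x)\le0$ for all $i$. All iterates satisfy $f\ge1/12$ if the starting point is on the diagonal of the box. The same holds with probability at least $1-e^{-n/18}$ if the starting point is uniform.
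\item[(iii)] Let $G(s)=1-\max\{0,2s-1\}^2$. For every randomized algorithm that makes $N$ evaluations, gradients included, there is $\sigma\in\{\pm1\}^n$ such that, for $f(x)=G(\sigma^Tx/n)$, a point with $f<1$ is found with probability at most $Ne^{-n/8}$. Here $\min f=0$, and Assumption~\ref{ass:smooth} holds with $L=8$ and $A=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Extend the algorithm arbitrarily to all real answers, and let $a$ be standard Gaussian. Orthonormalize the queries as they are made. The component of $a$ along each new direction is standard Gaussian given the past. So the squared norm of the projection of $a$ onto the span of the queries is dominated by a $\chi^2$ variable with at most $n/10$ degrees of freedom.

If some query has $a^Tx\le-n/2$, this squared norm is at least $n/4$. By the Chernoff bound, this has probability at most $2^{n/20}e^{-n/16}\le e^{-0.027n}$. By Gaussian concentration, $\|a\|_1<0.65n$ has probability at most $\exp(-(\sqrt{2/\pi}-0.65)^2n/2)\le e^{-0.0109n}$. Outside these two events, every query has error at least $(0.65-0.5)/6=1/40$. The event $a\in[-3,3]^n$ has probability at least $e^{-0.0028n}$. Conditioning on it and averaging proves the claim.

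(ii) The function $t-\frac54t^3$ is nonnegative and has positive derivative on $[0,1/2]$, and its minimum on $[0,1]$ is $-1/4$. So a coordinate with $t_i\le1/2$ keeps this property, and $f\ge1/12$ as long as $n/3$ coordinates have it. A diagonal point has at least $\lfloor n/2\rfloor\ge n/3$ such coordinates. For a uniform point we apply Hoeffding's inequality.

(iii) Let $\sigma$ be uniform. Until some query has $\sigma^Tx>n/2$, all answers are $f=1$ and $\nabla f=0$. Each of the $N$ queries generated by these answers is independent of $\sigma$, so it has $\sigma^Tx>n/2$ with probability at most $e^{-n/8}$.
\end{proof}

\subsection{Gene-wise algorithms on general graphs}\label{sec:genewise}

One may ask whether different operators would remove the condition on the interactions. We consider the following model.

\begin{definition}
An algorithm is \emph{gene-wise}, with $N$ evaluations and $b$ bits, if it generates its points $x^1,\ldots,x^N\in\Omega$ as follows. Each coordinate $i$ has an independent random seed $\omega_i$. At step $t$ a controller, which may know the whole problem and all the seeds, announces a message $a_t$. Then
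\[
x_i^t=\Psi_{t,i}\big(a_1,\ldots,a_t,\ \omega_i,\ \partial_iF(x^1),\ldots,\partial_iF(x^{t-1})\big).
\]
There are at most $2^b$ possible message sequences. The measurable maps $\Psi_{t,i}$ may depend on $n$ and on the interaction graph, but not otherwise on $F$.
\end{definition}

The messages can name parents and survivors, so any selection rule is allowed. The model includes uniform and simulated binary crossover, polynomial and Gaussian mutation, the surrogate bounds of \cite{LMS}, and projected gradient steps whose weights and lengths have finite precision. \texttt{RPMA} is gene-wise with $b$ independent of $n$: its messages are the rounded weights $w^l$ and the indices of the selected individuals.

For a graph with vertex set $\{1,\ldots,n\}$, edge set $E$ and degrees at most $\Delta$, and for $\sigma\in\{\pm1\}^n$, let
\[
f_\sigma(x)=\frac1{\Delta n}\sum_{\{i,j\}\in E}(1-\sigma_i\sigma_jx_ix_j).
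\]
Then $\min f_\sigma=f_\sigma(\sigma)=0$. Assumptions~\ref{ass:smooth} and~\ref{ass:outer} hold with $G$ the identity, $L=1$, and $A$ equal to $1/\Delta$ times the adjacency matrix. We need the following lemma, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:part}
For all integers $\Delta,\varrho\ge1$ and all $\delta\in(0,1)$ there is $k_0$ with the following property. Consider a graph on $n$ vertices with degrees at most $\Delta$. Let $\Sigma$ be a positive semidefinite matrix with $\Sigma_{ii}\le1$, and with $\Sigma_{ij}=0$ whenever $i$ and $j$ are at graph distance greater than $\varrho$. If $\sum_{\{i,j\}\in E}(1-\Sigma_{ij})\le\delta^2n$, then the graph is $(6\Delta\delta,k_0)$-decomposable.
\end{lemma}

\begin{theorem}\label{thm:converse}
Let $\mathcal G$ be a family of graphs with degrees at most $\Delta$ that is not hyperfinite. There is $\varepsilon_0>0$ such that, for all $N$ and $b$, some graph of $\mathcal G$ has the following property. For every gene-wise algorithm with $N$ evaluations and $b$ bits there is $\sigma$ such that, with probability at least $3/4$, all evaluated points satisfy $f_\sigma>\varepsilon_0$.
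\end{theorem}
\begin{proof}
There is $\eta_0\in(0,1)$ such that, for every $k$, some graph of $\mathcal G$ is not $(\eta_0,k)$-decomposable. Such a graph has $n>k$ vertices. Put $\delta=\eta_0/(6\Delta)$ and $\varepsilon_0=\delta^2/(2\Delta)$. Let $k_0$ be given by Lemma~\ref{lem:part} for $\varrho=2N$. We take a graph as above for some $k\ge k_0$, to be chosen at the end.

Let $\sigma$ be uniform and independent of the seeds. Fix a message sequence $a$ and a step $t$. Let $x^t(a)$ be the point generated when the messages are forced to be $a$, and put $z_i=\sigma_ix_i^t(a)$.

The derivative $\partial_if_\sigma$ involves only $i$ and its neighbors. By induction on $t$, the value $z_i$ is therefore a function of the pairs $(\sigma_j,\omega_j)$ with $j$ within distance $N$ of $i$. Since $f_{-\sigma}=f_\sigma$, replacing $\sigma$ by $-\sigma$ leaves $x^t(a)$ unchanged, and so $\E z_i=0$. Hence the positive semidefinite matrix $\Sigma=\E[zz^T]$ vanishes at distances greater than $2N$, and $\Sigma_{ii}\le1$. The graph is not $(\eta_0,k_0)$-decomposable, so Lemma~\ref{lem:part} gives
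\[
\E f_\sigma(x^t(a))=\frac1{\Delta n}\sum_{\{i,j\}\in E}(1-\Sigma_{ij})>\frac{\delta^2}{\Delta}=2\varepsilon_0 .
\]

Changing one pair $(\sigma_j,\omega_j)$ affects at most $(\Delta+1)^N$ of the $z_i$. It thus changes $f_\sigma(x^t(a))$ by at most $2(\Delta+1)^N/n$. The bounded differences inequality \cite{McD} yields
\[
\Pr\big[f_\sigma(x^t(a))\le\varepsilon_0\big]\le\exp\Big(-\frac{\varepsilon_0^2\,n}{2(\Delta+1)^{2N}}\Big).
\]
Whatever the controller does, each evaluated point is one of the at most $N2^b$ points $x^t(a)$. For $k$, and hence $n$, large enough, a union bound gives a total probability of at most $1/4$. Averaging over $\sigma$ completes the proof.
\end{proof}

We say that a problem is \emph{supported on} $\mathcal G$ if some graph of $\mathcal G$ on $\{1,\ldots,n\}$ has among its edges all pairs $i\ne j$ with $A_{ij}>0$. We call a method \emph{dimension-free on} $\mathcal G$ if, for all $m$, $L$ and $\varepsilon$, it can be run as a gene-wise algorithm, with $N$ and $b$ independent of $n$, that returns an $\varepsilon$-approximation with probability at least $1/2$ on every problem supported on $\mathcal G$ that satisfies Assumptions~\ref{ass:smooth} and~\ref{ass:outer}.

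\begin{corollary}\label{cor:iff}
For a family $\mathcal G$ of graphs of bounded degree, the following are equivalent:
\begin{enumerate}
\item[(i)] $\mathcal G$ is hyperfinite;
\item[(ii)] \texttt{RPMA} is dimension-free on $\mathcal G$;
\item[(iii)] some method is dimension-free on $\mathcal G$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $A_{ij}\le L$, the matrix $A$ is $(\eta,k)$-decomposable whenever its graph is $(\eta/L,k)$-decomposable. So (i) implies (ii) by Theorem~\ref{thm:main}. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{thm:converse}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We studied when a memetic method can be both global and insensitive to the dimension. Under Assumptions~\ref{ass:smooth} and~\ref{ass:outer}, and with decomposable interactions, mutation, descent and selection approximate the whole Pareto front with a number of evaluations independent of $n$. Gradients let all the variables improve at once, and mutation lets small blocks of them leave their local minima. Decomposability turns this into a global property, and selection carries it along the front.

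Derivative-free methods and multistart descent have no such guarantee. Among interaction graphs of bounded degree, the hyperfinite families are exactly those on which a gene-wise algorithm can have one.

Two questions remain open. The first is the best dependence on $\varepsilon$. The second is whether a similar guarantee holds for \texttt{NSMA} itself, whose crowding distance has known difficulties beyond two objectives \cite{Struggles}.

\appendix
\section{From short-range correlations to partitions}\label{app}

The proof of Lemma~\ref{lem:part} combines the square-root argument used for property~A of metric spaces \cite{Tu} with the correlated rounding of \cite{KT}.

\begin{proof}[Proof of Lemma~\ref{lem:part}]
Adding a nonnegative diagonal matrix, we may assume that $\Sigma_{ii}=1$. Each row of $\Sigma$ has at most $(\Delta+1)^\varrho$ nonzero entries, all of modulus at most $1$. So the spectrum of $\Sigma$ lies in $[0,(\Delta+1)^\varrho]$. Choose a polynomial $P$ with $|P(t)-\sqrt t|\le\delta$ on this interval. Its degree $d$ depends only on $\Delta$, $\varrho$ and $\delta$.

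Let $e_i$ be the $i$-th coordinate vector. The vectors $u_i=\Sigma^{1/2}e_i$ have unit norm, and $\|u_i-u_j\|^2=2(1-\Sigma_{ij})$. Since $\|P(\Sigma)e_i-u_i\|\le\delta<1$, we can normalize $P(\Sigma)e_i$ to a unit vector $\hat u_i$ with $\|\hat u_i-u_i\|\le2\delta$. This vector is supported within distance $d\varrho$ of $i$. Let $\mu_i(c)=\hat u_i(c)^2$, which is a probability distribution on the vertices. By the Cauchy--Schwarz inequality,
\[
\|\mu_i-\mu_j\|_1\le2\|\hat u_i-\hat u_j\|\le2\sqrt{2(1-\Sigma_{ij})}+8\delta .
\]

Draw independent pairs $(c_1,\lambda_1),(c_2,\lambda_2),\ldots$ uniformly from $\{1,\ldots,n\}\times[0,1]$. Assign vertex $i$ to the center $c_l$, where $l$ is the first index with $\lambda_l<\mu_i(c_l)$. Vertices with the same center form a block. They all lie within distance $d\varrho$ of the center, so each block has at most $k_0=(\Delta+1)^{d\varrho}$ vertices.

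Two vertices $i$ and $j$ can be separated only if the first pair accepted by either of them is not accepted by both. This event has probability
\[
\frac{\sum_c|\mu_i(c)-\mu_j(c)|}{\sum_c\max\{\mu_i(c),\mu_j(c)\}}\le\|\mu_i-\mu_j\|_1 .
\]
Using the Cauchy--Schwarz inequality and $|E|\le\Delta n/2$, the expected number of edges between different blocks is at most
\[
2\sqrt{2|E|\delta^2n}+8\delta|E|\le(2\sqrt\Delta+4\Delta)\,\delta n\le6\Delta\delta n .
\]
Some outcome of the draw therefore gives the required partition.
\end{proof}

\end{document}
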